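# Assured Neural Network Controllers of Optimal Size: Saving a Dimension by Averaging Along Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how small a Rectified Linear Unit (ReLU) Neural Network (NN) architecture can be if it must be assured to control an incompletely known nonlinear system to a formal specification. Ferlez and Shoukry showed that, in state dimension $n$, order $\delta^{-n}$ affine pieces suffice whenever some Lipschitz controller meets the specification with margin $\delta$. Optimal approximation theorems lower the cost to $\delta^{-n/2}$ parameters, which is the limit for approximating that controller to accuracy of order $\delta$. We show that such an approximation is usually unnecessary: most fine-scale terms of the controller can be discarded, and the rest reweighted so that the errors cancel along trajectories. For smooth underactuated systems with a rank condition at equilibria, $\delta^{-(n-1)/2}$ parameters, or $\delta^{-(n-1)/3}$ neurons, then suffice up to logarithms. More generally, we determine the optimal exponent for a two-parameter family of system classes, the largest of which contains all Lipschitz systems.

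## I. Introduction

Training can produce a safe NN controller only if the chosen architecture contains one. An architecture is called *assured* if this can be guaranteed in advance, from limited information about the system and the specification. Ferlez and Shoukry [1, Theorem 2] designed such an architecture under three assumptions:

*(i)* the vector field has known Lipschitz constants, $K_x$ in the state and $K_u$ in the input;

*(ii)* an unknown controller $\Psi$, with known Lipschitz bound $K$, meets the specification with margin $\delta$ at sampling period $\tau$; and

*(iii)* $\Psi$ keeps a compact set $X\subset\mathbb R^n$ invariant and drives the state away from its boundary.

Their Two-Level Lattice (TLL) architecture has $n!\,(C\tau e^{(K_x+2K_uK)\tau}/\delta)^n$ affine pieces per output, to leading order. This is the cost of interpolating $\Psi$ so accurately that the Grönwall inequality keeps the two closed loops $\delta$-close.

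The specification, however, sees only the closed-loop flow. To first order, the flow responds to a controller error through the integrals of that error along orbits. Away from equilibria, the orbits form a family of dimension $n-1$, so far fewer quantities need to be matched than uniform approximation suggests.

We exploit this under two conditions, each graded by a number in $[0,1]$. The first, $\alpha$, measures how little volume is occupied by slow states. The second, $\beta$, measures how smoothly the input enters the dynamics. Every Lipschitz system has $\alpha=\beta=0$, and typical smooth systems with fewer inputs than states have $\alpha=\beta=1$. Put

$$L=K_x+K_uK,\qquad R=\frac{e^{L\tau}}{\delta},\qquad \gamma=\max\Big\{n-\alpha,\ \frac n{1+\beta}\Big\}.\tag{1}$$

Our contributions are as follows, where $\tilde O$ hides powers of $\log R$.

*I.* Assured architectures with $\tilde O(R^{\gamma/2})$ parameters, or with $\tilde O(R^{\gamma/3})$ neurons (Theorem 1).

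*II.* Lower bounds for all feedforward ReLU architectures, which show that both exponents of $\delta$ are optimal for every $n,\alpha,\beta$. When $\gamma=n-1$, the dependence on $\tau$ is also optimal up to powers of $\log R$ (Theorem 2).

*III.* The same saving for the identification of autonomous systems (Corollary 1).

### A. Related Work

The closest works are [1] and its preliminary version [2], from which we take the problem and the notion of specification. Their interpolation step can be replaced by the approximation theorems of Yarotsky [4] or Shen, Yang and Zhang [5]. With the Grönwall inequality, this gives $O(R^{n/2})$ parameters, the best parameter count that we know to follow from published results. Li and You [6] use [5] in this way for model predictive control. This route cannot go further, since approximating Lipschitz functions to accuracy $1/R$ requires order $R^{n/2}$ parameters [3]. Theorem 1 passes that barrier whenever $\alpha,\beta>0$. Theorem 2 shows that no method passes it when $\alpha=0$ or $\beta=0$.

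A second line of work approximates flows by neural ODEs. There, Li and Matzakos [7] pass from closeness of flows to closeness of vector fields, at the cost of a square root. Our lower bounds work with the closed loop directly and assume no bound on the Lipschitz constant of the network.

Finally, we borrow several techniques. That fast input oscillations average out is the principle of dither [8]. Sparsification by passing to a vertex of a polytope goes back to Carathéodory and underlies [9], and our multiscale decomposition of orbits is a form of chaining [10]. Our network implementation is a routine combination of bit extraction [11], the sparse tables of [12] and a result of [13]. The lower bounds follow the VC-dimension method of [3], with an averaging over shifts as in [15]. To our knowledge, the sparsification of a feedback law along its own flow, the exponent $\gamma$, and the closed-loop lower bounds are new.

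## II. Preliminaries

### A. Notation

We use the max-norm $\|\cdot\|$, with closed balls $\overline B(x;r)$. The closed $r$-neighborhood of a set $X$ is $X^r$, and $\mathrm{ext}(X)$ is its diameter. The set $\mathrm{edge}_\delta(X)$ consists of the points of $X$ at distance less than $\delta$ from its boundary. We write $t_+=\max\{t,0\}$ and $\log=\log_2$. A *dyadic* number is a power of $1/2$, and a *box* is a product of nondegenerate compact intervals.

### B. Dynamical Model

A control system $\Sigma$ consists of compact sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ and an equation $\dot x=f(x,u)$. As in [1], we assume that on all of $\mathbb R^n\times\mathbb R^m$,

$$\|f(x,u)-f(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\|.$$

We write $\zeta_{x\Upsilon}$ for the trajectory from $x$ under a Lipschitz feedback $\Upsilon$. The symbol $\Psi$ always denotes a $K$-Lipschitz map $\mathbb R^n\to U$, and we assume $K_u,K>0$. The closed-loop field $F(x)=f(x,\Psi(x))$ is then $L$-Lipschitz. Its flow $\varphi_t$ is $e^{L|t|}$-Lipschitz for every $t\in\mathbb R$.

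**Definition 1** ($\delta,\tau$ Positive Invariance [1]). $\Psi$ is *$\delta,\tau$ positively invariant* if $X$ and $X\setminus\mathrm{edge}_\delta(X)$ are both positively invariant under $\varphi$, and $\varphi_\tau(X)\subseteq X\setminus\mathrm{edge}_\delta(X)$.

### C. ReLU Neural Network Architectures

An *architecture* is a directed acyclic graph of ReLU neurons with affine output neurons. It is *layered* if it is a sequence of fully connected layers. We write $V$ for its number of neurons and $W$ for its number of parameters (weights and biases), so that $V\le W\le V(V+n+1)$. Every choice of parameters realizes a globally Lipschitz function $\mathcal N$. We use two published results.

**Fact 1** ([13, Theorem 3.1]). Two hidden layers of width $O(\sqrt P)$ can realize every continuous piecewise affine (CPWA) function with $P\ge1$ breakpoints on a bounded interval.

**Fact 2** ([14]). The VC dimension and the pseudodimension of a single-output ReLU architecture are $O(WV)$.

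## III. Problem Formulation

### A. Abstract Disturbance Simulation

A specification $S_{\rm spec}$ is a transition system whose state set $X_{\rm spec}$ lies in a metric space containing $X$. The sampled closed loop $S_\tau(\Sigma_\Upsilon)$ has state set $X$ and transitions $x\to\zeta_{x\Upsilon}(\tau)$.

**Definition 2** (Abstract Disturbance Simulation, after [1]). For a *margin* $\delta\ge0$ and a *precision* $\nu\ge0$, we write $S_\tau(\Sigma_\Upsilon)\preceq^\nu_\delta S_{\rm spec}$ if $\zeta_{x\Upsilon}(\tau)\in X$ for all $x\in X$, and some relation between $X$ and $X_{\rm spec}$ has these properties:

1. related states are at distance at most $\nu$;
2. every $x\in X$ is related to some state; and
3. if $x$ is related to $y$, and $x'\in X$ is within $\delta$ of $\zeta_{x\Upsilon}(\tau)$, then $x'$ is related to some $y'$ with $y\to y'$.

**Remark 1.** In [1] the margin and precision are equal, so the main theorem there assumes $\preceq^\delta_\delta$ and concludes $\preceq^0_0$. The latter forces $X\subseteq X_{\rm spec}$, which fails for finite specifications. What the argument of [1] supports is $\preceq^\delta_0$. We therefore keep the same precision in hypothesis and conclusion, and $\nu=\delta$ gives the setting of [1].

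### B. Main Controller Architecture Problem

**Definition 3** (Type). Let $\alpha,\beta\in[0,1]$. The pair $(\Sigma,\Psi)$ has *type $(\alpha,\beta)$ with constant $A$* if

$$\mathrm{vol}\{x\in X^1:\|F(x)\|\le r\}\le Ar^\alpha\qquad(0<r\le1),\tag{2}$$

and, in case $\beta>0$, the derivative $\partial_uf$ exists and is $\beta$-Hölder with constant $A$ on $X^1\times U^1$.

Every pair has type $(0,0)$ with $A=(\mathrm{ext}(X)+2)^n$. The best type can often be certified without knowing $\Psi$. For example, if one state equation is $\dot x_1=x_2$, as in a mechanical system, then (2) holds with $\alpha=1$ and $A=2(\mathrm{ext}(X)+2)^{n-1}$. More generally, we have the following.

**Proposition 1.** Suppose that $f$ is $C^2$, that $m<n$, and that $[\partial_xf\ \ \partial_uf]$ has rank $n$ at every zero of $f$ in $X^1\times U$. Then there is an $A$ such that $(\Sigma,\Psi)$ has type $(1,1)$ for every $\Psi$.

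*Proof.* Only (2) needs an argument, and only for small $r$. By compactness and the submersion theorem, $\{(x,u)\in X^1\times U:\|f(x,u)\|\le r\}$ lies in finitely many fixed bi-Lipschitz charts in which $f$ is a coordinate projection. It is therefore covered by $O(r^{-m})$ balls of radius $O(r)$. Its projection to $\mathbb R^n$ contains the set in (2) and has volume $O(r^{n-m})=O(r)$. ∎

By the Hautus test, the rank condition holds whenever the linearization at each equilibrium is stabilizable.

We call $n,m,\mathrm{ext}(X),U,K_x,K_u,K,\alpha,\beta,A$ the *data*. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the data unless stated otherwise.

**Problem 1.** Given the data and $\delta,\tau,\nu$, find an architecture with the following property. Whenever $(\Sigma,\Psi)$ conforms to the data, $\Psi$ is $\delta,\tau$ positively invariant, and $S_\tau(\Sigma_\Psi)\preceq^\nu_\delta S_{\rm spec}$, some realization $\mathcal N$ satisfies $S_\tau(\Sigma_{\mathcal N})\preceq^\nu_0S_{\rm spec}$.

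We call such an architecture *assured*.

## IV. ReLU Architectures for Control

We can now state the main theorem.

**Theorem 1** (ReLU Architecture for Control). Let $0<\delta\le1/2$, $\tau>0$ and $\nu\ge0$, and let $R,\gamma$ be as in (1). There is an integer $M\le CR^\gamma\log^CR$ such that, for every integer $1\le P\le M$, some layered architecture with

$$V\le C\Big(\sqrt P+\frac MP\Big)\log^2R,\qquad W\le C\Big(P+\frac MP\Big)\log^2R$$

is assured. Moreover, the realization $\mathcal N$ can be chosen so that:

*i)* $\|\zeta_{x\mathcal N}(t)-\zeta_{x\Psi}(t)\|\le\delta/2$ for all $x\in X$ and $0\le t\le\tau$;

*ii)* $S_\tau(\Sigma_{\mathcal N})\preceq^\nu_{\delta/2}S_{\rm spec}$; and

*iii)* $\|\mathcal N-\Psi\|\le C/\log^3R$ on $X^1$, and $\mathcal N$ takes values in $U$ if $U$ is a box.

In particular, $P=\lceil M^{1/2}\rceil$ gives $W=\tilde O(R^{\gamma/2})$, and $P=\lceil M^{2/3}\rceil$ gives $V=\tilde O(R^{\gamma/3})$.

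For type $(1,1)$ and $n\ge2$, we have $\gamma=n-1$. For the inverted pendulum considered in [2], at fixed $\tau$, the construction of [1] uses order $\delta^{-2}$ affine pieces and optimal approximation uses order $\delta^{-1}$ parameters. Theorem 1 uses $\tilde O(\delta^{-1/2})$ parameters.

**Remark 2.** As in [4], [5], the smallest networks use high-precision weights, and we do not bound their Lipschitz constants. The replacement of $n$ by $\gamma$ does not come from high precision: it occurs in Step 2 below, before any network is built. If $U$ is not a box, the control may leave $U$ by the amount in *iii)*.

### A. Proof Sketch of Theorem 1

We expand $\Psi$ in hat functions of dyadic widths. We keep the coarse hats and multiply each fine hat by a nonnegative number, most of these numbers being zero. The proof has three steps.

Step 1) *Few orbit segments represent all of them.* We count the tubes needed to cover the state space (Lemma 1).

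Step 2) *Few hats reproduce all orbit integrals.* Each representative segment imposes linear equations on the multipliers, and a vertex of the resulting polytope is sparse (Lemma 2).

Step 3) *The sparse controller has almost the same flow.* A cap on the multipliers controls the nonlinear effects (Lemma 3).

The theorem then follows by implementing a sparse sum of hats as a network (Lemma 4).

Throughout the proof, $\varepsilon$ is a dyadic number below a sufficiently small constant, and

$$\Lambda=\log(1/\varepsilon),\qquad T=\Lambda^{-2},\qquad \eta=\varepsilon\Lambda^{-3}.$$

Note that $\|F\|\le C$ on $X^1$. Indeed, the time average of $F$ along a forward orbit in $X$ tends to zero, while $F$ varies by at most $L(\mathrm{ext}(X)+2)$ on $X^1$. Hence we may assume that, for times $|t|\le6T$, orbits from $X^{1/4}$ stay in $X^{1/3}$ and orbits from $X^{1/2}$ stay in $X^1$. We may also assume that $e^{6LT}\le3/2$.

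### B. Proof of Theorem 1, Step 1: Covering by Orbit Segments

**Lemma 1.** Let $0<\rho,\ell\le c$. There is a set $Z\subset X^{1/2}$ with

$$|Z|\le C\rho^{-n}(\rho/\ell)^\alpha\log(1/\rho)$$

such that every $x\in X^{1/2}$ satisfies $\|\varphi_s(x)-z\|\le\rho$ for some $z\in Z$ and $|s|\le\ell$.

*Proof.* For $z\in X^{1/2}$, define the tube $\mathcal T_z=\bigcup_{0\le t\le\ell}\overline B(\varphi_t(z);\rho/4)$. For small $c$, it lies in $X^1$ and $e^{L\ell}\le3/2$. Let $Z$ index a maximal family of disjoint tubes. Every $\mathcal T_x$ meets some $\mathcal T_z$ with $z\in Z$, so $\|\varphi_t(x)-\varphi_{t'}(z)\|\le\rho/2$ for some $t,t'\in[0,\ell]$. Applying $\varphi_{-t'}$ gives the covering property.

To bound $|Z|$, let $v=\|F(z)\|$. For $0\le t\le\ell$,

$$\|F(\varphi_t(z))-F(z)\|\le(e^{Lt}-1)v\le v/2.$$

Thus one coordinate changes by at least $v\ell/2$ along the segment. Slicing perpendicular to that coordinate gives $\mathrm{vol}(\mathcal T_z)\ge2^{-n}\rho^{n-1}(\rho+v\ell)$. Also, $\rho+\ell\|F\|\le2(\rho+v\ell)$ on $\mathcal T_z$. With $r=\rho/\ell$, the integral of $(1+\|F\|/r)^{-1}$ over each tube is therefore at least $2^{-n-1}\rho^n$. On the other hand, (2) and the layer-cake formula give

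$$\int_{X^1}\frac{dx}{1+\|F(x)\|/r}\le C\int_0^1\min\{1,(r/s)^\alpha\}\,ds\le Cr^\alpha\log(1/\rho),$$

where we used $r\ge\rho$. The bound follows because the tubes are disjoint. ∎

### C. Proof of Theorem 1, Step 2: Sparsifying the Controller

*1) Preliminaries.* For dyadic $w$ and $p\in w\mathbb Z^n$, define the hat function

$$H_{w,p}(x)=\prod_{i=1}^n\big(1-|x_i-p_i|/w\big)_+.$$

For fixed $w$, these hats sum to one, and each is $(n/w)$-Lipschitz.

We choose node values $a_{w,p}\in\mathbb R^m$ as follows. If $U$ is not a box, let $a_{w,p}=\Psi(p)$. If $U$ is a box, let the $j$th coordinate of $a_{w,p}$ be the minimum of $\Psi_j$ over $\overline B(p;w)$ when $\Psi_j(p)$ lies in the lower half of the $j$th side of $U$, and the maximum otherwise. In both cases $\|a_{w,p}-\Psi(p)\|\le Kw$. Hence $I_w=\sum_pa_{w,p}H_{w,p}$ is uniformly within $2Kw$ of $\Psi$. Since $I_{2w}$ is multilinear on each cell of $w\mathbb Z^n$,

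$$I_w-I_{2w}=\sum_pd_{w,p}H_{w,p},\qquad d_{w,p}=a_{w,p}-I_{2w}(p),\qquad\|d_{w,p}\|\le5Kw.$$

Only the $O(w^{-n})$ nodes in $\mathcal P_w=w\mathbb Z^n\cap X^2$ affect these sums on $X^1$. From now on, sums over $p$ are restricted to them.

If $\beta=0$, set $w_0=\varepsilon$; there is then nothing to sparsify. Otherwise, let $w_0$ be the largest dyadic number with $w_0^{1+\beta}\le\eta$. This exceeds $\varepsilon$ when $\varepsilon$ is small. A dyadic $w$ with $\varepsilon\le w<w_0$ is a *fine level*, and there are at most $\Lambda$ of these. For each fine level, define the cap $\kappa_w\ge1$ by

$$(\kappa_ww)^\beta w=\eta.\tag{3}$$

Let $G(x)=\partial_uf(x,\Psi(x))$, which is bounded and $\beta$-Hölder on $X^1$. Given multipliers $\lambda_{w,p}\in[0,\kappa_w]$, define

$$e_w=\sum_p(\lambda_{w,p}-1)d_{w,p}H_{w,p},\qquad g_w=Ge_w,\qquad\mu_w(x)=w\!\!\sum_{\|p-x\|\le2w}\!\!(1+\lambda_{w,p}).$$

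Thus $e_w$ is the controller error at level $w$, and $g_w$ is its first-order effect on the vector field. For $x,y\in X^1$ with $\|x-y\|\le w$, every hat that is nonzero at $x$ or $y$ is counted in $\mu_w(x)$. Consequently,

$$\|e_w(y)\|\le C\mu_w(x),\qquad \mu_w(x)\le C\kappa_ww,\tag{4}$$

$$\|g_w(y)-g_w(x)\|\le C\mu_w(x)\big(\|y-x\|/w+w^\beta\big).\tag{5}$$

*2) Choice of multipliers.* The next lemma is the core of the paper.

**Lemma 2.** At each fine level $w$, there are multipliers in $[0,\kappa_w]$, at most $C\Lambda^2\eta^{-\gamma}$ of them nonzero, such that for all $x\in X^{1/4}$ and $0\le t\le T$,

$$\int_0^T\mu_w(\varphi_s(x))\,ds\le CwT,\qquad\Big\|\int_0^tg_w(\varphi_s(x))\,ds\Big\|\le C\Lambda\eta.\tag{6}$$

*Proof.* Write $\lambda_p=\lambda_{w,p}$. Put $\ell_k=2^{-k}T$ and $\rho_k=\eta/\ell_k$, so that shorter segments are located less precisely. We have $\rho_0=\varepsilon/\Lambda\le w/8$. Let $k_*\le2\Lambda$ be the last index with $\rho_{k_*}\le w/8$, and put $\ell_*=\ell_{k_*}$. Then $w\ell_*\le16\eta$.

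For $0\le k\le k_*$, let $Z_k$ be the set given by Lemma 1 for $(\rho_k,\ell_k)$. Since $\eta\le\rho_k\le\eta^{1/2}$, and a monomial is largest at an endpoint,

$$|Z_k|\le C\Lambda\rho_k^{-n}(\rho_k^2/\eta)^\alpha\le C\Lambda\max\{\eta^{-(n-\alpha)},\eta^{-n/2}\}\le C\Lambda\eta^{-\gamma}.$$

Next we link consecutive sets. Consider $k<k_*$, $z\in Z_k$ and an integer $|j|\le4$ with $\varphi_{j\ell_{k+1}}(z)\in X^{1/2}$. By Lemma 1, we can fix a time $s=s(k,z,j)$ and a point $z'=z'(k,z,j)\in Z_{k+1}$ such that

$$|s-j\ell_{k+1}|\le\ell_{k+1},\qquad\|\varphi_s(z)-z'\|\le\rho_{k+1}.$$

We impose the following affine equations on $\lambda$:

$$\sum_p(\lambda_p-1)=0;\tag{7}$$

$$\int_{-2\ell_*}^{2\ell_*}\ \sum_{\|p-\varphi_r(z)\|\le3w}(\lambda_p-1)\,dr=0\quad\text{for each }z\in Z_{k_*};\tag{8}$$

$$\int_0^{s(k,z,j)}g_w(\varphi_r(z))\,dr=0\quad\text{for each link }(k,z,j).\tag{9}$$

*Sparsity.* There are at most $C\Lambda^2\eta^{-\gamma}$ scalar equations, and $\lambda\equiv1$ solves them. Choose a vertex of the polytope of solutions in $[0,\kappa_w]^{\mathcal P_w}$. At a vertex, the number of coordinates strictly between $0$ and $\kappa_w$ is at most the number of equations. By (7), at most $Cw^{-n}/\kappa_w$ coordinates equal $\kappa_w$. By (3), $w^{-n}/\kappa_w$ is a monomial in $w\in[\eta,\eta^{1/(1+\beta)}]$. Its endpoint values are $\eta^{-(n-1)}$ and $\eta^{-n/(1+\beta)}$, and both are at most $\eta^{-\gamma}$.

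*First bound in (6).* Given $y\in X^{1/2}$, choose $z\in Z_{k_*}$ and $|s|\le\ell_*$ with $\|\varphi_s(y)-z\|\le w/8$. Then $\|\varphi_r(y)-\varphi_{r-s}(z)\|\le w$ for $0\le r\le\ell_*$. A ball of radius $3w$ contains at most $7^n$ nodes, so (8) and $\lambda\ge0$ give

$$\int_0^{\ell_*}\mu_w(\varphi_r(y))\,dr\le Cw\ell_*.$$

By subdivision, for $x\in X^{1/4}$ and any interval $J\subseteq[-6T,6T]$,

$$\int_J\mu_w(\varphi_r(x))\,dr\le Cw(|J|+\ell_*).\tag{10}$$

This implies the first bound, since $\ell_*\le T$.

*Second bound in (6).* Choose $z_0\in Z_0$ and $|t_0|\le T$, independently of $t$, with $\|\varphi_{t_0}(x)-z_0\|\le\rho_0$. We construct times $t_k$ and points $z_k\in Z_k$ such that

$$|t-t_k|\le2\ell_k,\qquad\|\varphi_{t_k}(x)-z_k\|\le4\rho_k.\tag{11}$$

Suppose that (11) holds for some $k<k_*$. Choose $|j|\le4$ with $|t-t_k-j\ell_{k+1}|\le\ell_{k+1}$. For $|r|\le5\ell_{k+1}$, we have

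$$\|\varphi_{t_k+r}(x)-\varphi_r(z_k)\|\le6\rho_k\le w.\tag{12}$$

In particular $\varphi_{j\ell_{k+1}}(z_k)\in X^{1/2}$, so the link $(k,z_k,j)$ exists. Set $t_{k+1}=t_k+s(k,z_k,j)$ and $z_{k+1}=z'(k,z_k,j)$. Then (11) holds for $k+1$, because $6\rho_k+\rho_{k+1}=4\rho_{k+1}$.

By (9), the integral of $g_w$ along this link vanishes. Comparing the two orbits by means of (5), (10) and (12), we obtain

$$\Big\|\int_{t_k}^{t_{k+1}}g_w(\varphi_r(x))\,dr\Big\|\le Cw\ell_k\Big(\frac{\rho_k}w+w^\beta\Big)\le C(\eta+w^{1+\beta})\le C\eta.$$

By (4), (10) and (11), the remaining integral from $t_{k_*}$ to $t$ has norm at most $Cw\ell_*\le C\eta$. Hence the integral from $t_0$ to $t$ has norm at most $C\Lambda\eta$. The same bound holds for $t=0$, and subtraction completes the proof. ∎

### D. Proof of Theorem 1, Step 3: The Sparse Controller Reproduces the Flow

Using the multipliers of Lemma 2, define

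$$\Upsilon=I_{w_0}+\sum_{w\text{ fine}}\sum_p\lambda_{w,p}d_{w,p}H_{w,p}.$$

**Lemma 3.** For sufficiently small $\varepsilon$, the following hold.

*i)* $\Upsilon$ is a sum of at most $C\Lambda^3\eta^{-\gamma}$ hats, with coefficients of norm at most $C$.

*ii)* On $X^1$, $\|\Upsilon-\Psi\|\le C\Lambda^{-3}$, and $\Upsilon$ takes values in $U$ if $U$ is a box.

*iii)* If $\mathcal N$ is Lipschitz and $\|\mathcal N-\Upsilon\|\le\varepsilon$ on $X^1$, then $\|\zeta_{x\mathcal N}(t)-\varphi_t(x)\|\le\varepsilon$ for all $x\in X^{1/4}$ and $0\le t\le T$.

*Proof.* By (3), $\kappa_ww=(\eta/w)^{1/\beta}\le\eta/w\le1$. This bounds the coefficients. The count in *i)* follows from Lemma 2 and $w_0^{-n}\le C\eta^{-\gamma}$.

On $X^1$ we have $\Upsilon=I_\varepsilon+E$, where $E=\sum_we_w$. By (4), $\|E\|\le C\sum_w\eta/w\le C\Lambda^{-3}$, which gives the first claim in *ii)*.

Now let $U$ be a box with $j$th side $[u^-,u^+]$, and let $x\in X^1$. If $\Psi_j(x)$ is not in the lowest quarter of this side, the preceding bound gives $\Upsilon_j(x)\ge u^-$. If it is, then every node within $w_0$ of $x$ uses the minimum rule in coordinate $j$. Consider a fine node $p$ with $H_{w,p}(x)>0$. Whenever $H_{2w,p'}(p)>0$, we have $\|p-p'\|\le w$, and so $\overline B(p;w)\subseteq\overline B(p';2w)$. Thus the $j$th coordinate of $d_{w,p}$ is nonnegative. It follows that $\Upsilon_j(x)\ge(I_{w_0})_j(x)\ge u^-$. The upper bound is symmetric.

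For *iii)*, Taylor's formula in the input gives, for $y\in X^1$,

$$f(y,\mathcal N(y))=F(y)+\sum_wg_w(y)+O\big(\varepsilon+\|E(y)\|^{1+\beta}\big).$$

When $\beta=0$, the sum is empty and $E=0$, so this uses only Lipschitz continuity. Write $y(t)=\zeta_{x\mathcal N}(t)$ and $x(t)=\varphi_t(x)$. Suppose that $\|y(t)-x(t)\|$ first reaches $\varepsilon$ at a time $t_*\le T$. Then $y(t_*)-x(t_*)$ is the sum of four contributions, each integrated over $[0,t_*]$.

- The term $F(y)-F(x)+O(\varepsilon)$ contributes at most $C\varepsilon T$.
- The term $\sum_wg_w(x(t))$ contributes at most $C\Lambda^2\eta$, by (6).
- The term $\sum_w[g_w(y(t))-g_w(x(t))]$ contributes at most $C\sum_wwT(\varepsilon/w+w^\beta)\le C\Lambda T\varepsilon$, by (5) and (6).
- By (4), $\|E(y(t))\|^{1+\beta}\le C\Lambda\sum_w(\kappa_ww)^\beta\mu_w(x(t))$. By (3) and (6), the remainder therefore contributes at most $C\Lambda^2\eta T$.

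Each contribution is at most $C\varepsilon/\Lambda$. Hence $\varepsilon\le C\varepsilon/\Lambda$, which is false for small $\varepsilon$. ∎

### E. Proof of Theorem 1

We need one more lemma, whose proof is deferred to the Appendix.

**Lemma 4.** Let $1\le P\le M$. There is a layered architecture, depending only on $\varepsilon,M,P$ and the data, with

$$V\le C\Lambda^2(\sqrt P+M/P),\qquad W\le C\Lambda^2(P+M/P),$$

that approximates to accuracy $\varepsilon$ on $X^1$ every sum of at most $M$ distinct hats $H_{w,p}$ with $\varepsilon\le w\le1$, $p\in\mathcal P_w$ and coefficients of norm at most $C$.

*Proof of Theorem 1.* Let $\varepsilon$ be the largest dyadic number not exceeding $c_0/(R\log^3R)$. Since $\tau\le C\log R$, a small enough constant $c_0$ ensures that all the lemmas apply and that

$$(1+\tau/T)\,\varepsilon e^{L\tau}\le\delta/2.\tag{13}$$

Also, $\Lambda$ is comparable to $\log R$. Let $M$ be the bound in Lemma 3 *i)*, rounded up, so that $M\le CR^\gamma\log^CR$. Lemma 4 provides an architecture of the stated size and a realization $\mathcal N$ within $\varepsilon$ of $\Upsilon$ on $X^1$. If $U$ is a box, we clip the output to $U$ with one more layer, which does not increase this error. Claim *iii)* now follows from Lemma 3 *ii)*.

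Let $x\in X$. We claim that, for $jT\le t\le\min\{(j+1)T,\tau\}$,

$$\|\zeta_{x\mathcal N}(t)-\varphi_t(x)\|\le(j+1)\varepsilon e^{Lt}.$$

By induction and (13), $\zeta_{x\mathcal N}(jT)$ is within $\delta/2\le1/4$ of $\varphi_{jT}(x)\in X$. Lemma 3 *iii)* therefore applies from that point, and it bounds the left side by $\varepsilon+e^{L(t-jT)}j\varepsilon e^{LjT}$. This proves the claim, and (13) gives *i)*.

Finally, $\varphi_\tau(x)$ lies in $X$ at distance at least $\delta$ from its boundary, so $\zeta_{x\mathcal N}(\tau)\in X$. Every point within $\delta/2$ of $\zeta_{x\mathcal N}(\tau)$ is within $\delta$ of $\varphi_\tau(x)$. Hence the relation that witnesses the hypothesis on $\Psi$ also witnesses *ii)*, and the architecture is assured. ∎

## V. Optimality of the Architectures

Theorem 1 shows that a lower bound for approximating $\Psi$ need not be a lower bound for Problem 1. We therefore construct two families of control problems, one for each term in $\gamma$.

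**Theorem 2** (Lower Bounds). Fix $n\ge1$, $K_x,K_u,K,\tau_0>0$ and $\alpha,\beta\in[0,1]$. Let $m=1$, $X=[-4,4]^n$ and $U=[-6K,6K]$, and let $A$ be sufficiently large. For $\tau\ge\tau_0$ and $0\le\nu\le\delta$, every assured architecture satisfies:

*i)* $WV\ge c\,\delta^{-(n-\alpha)}\big(e^{L\tau}/(1+\tau)\big)^{n-1}$ if $\delta\le c$; and

*ii)* $WV\ge c_\tau\,\delta^{-n/(1+\beta)}$ if $\delta\le c_\tau$.

Here $A$ and $c$ may depend on $\tau_0$, and $c_\tau$ may depend on $\tau$.

Recall that $V\le W\le CV^2$. At fixed $\tau$, we thus obtain $W=\Omega(\delta^{-\gamma/2})$ and $V=\Omega(\delta^{-\gamma/3})$. If $\gamma=n-1$, then $\alpha=1$, and *i)* gives $WV\ge c(R/\log R)^\gamma$ uniformly in $\tau\ge\tau_0$.

*Proof.* In both families, the equations for $i\ge2$ are

$$\dot x_i=-K_x\,\mathrm{sgn}(x_i)(|x_i|-1)_+.$$

These coordinates stay constant if they start in $[-1,1]$. Given a $2h$-separated finite set $\mathcal G$ and signs $\sigma\in\{\pm1\}^{\mathcal G}$, we use the 1-Lipschitz function

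$$\psi_\sigma(x)=\sum_{p\in\mathcal G}\sigma_p(h-\|x-p\|)_+.$$

For small $\delta$, each closed loop below moves every coordinate with $3\le|x_i|\le4$ inward at speed at least $K_x$. This gives $\delta,\tau$ positive invariance once $\delta\le\min\{1,K_x\tau_0\}$.

*Part i): the systems.* Set

$$\theta=\frac1{4+L\tau},\quad a=\theta K_uK,\quad L_0=L-2a,\quad h=\frac{4\delta L_0}{a(e^{L_0\tau}-1)},\quad\Delta=5\delta+2h.$$

Then $L_0\ge L/2$ and $L_0\tau\ge L\tau-2$. Consequently, $h\le C\delta(1+\tau)e^{-L\tau}$ and $\Delta\le C\delta$.

Let $q=\lceil\Delta^{\alpha-1}/8\rceil$, and let $s_i=4i\Delta\in[0,\Delta^\alpha/2]$ for $0\le i<q$. Let $b(s)$ be the continuous function that equals $s-s_i$ on each $[s_i-\Delta,s_i+\Delta]$ and has slope $-1$ elsewhere. Take

$$\dot x_1=K_xb(x_1)+K_uu,\qquad\Psi=K\big[(1-\theta)b(x_1)+\theta\psi_\sigma\big],$$

with $\mathcal G=\{s_i\}_{i<q}\times([-1,1]\cap2h\mathbb Z)^{n-1}$. We clip $\Psi$ to $U$, which changes nothing on $X^1$. The Lipschitz bounds hold, $\partial_uf$ is constant, and $F_1=(L-a)b+a\psi_\sigma$ on $X^1$.

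To verify (2), fix $x_2,\dots,x_n$. On each of the $2q+1$ pieces of $b$, the function $F_1$ is monotone, with slope at least $L_0$ in absolute value. So $\{|F_1|\le r\}$ has length at most $Cqr$, which is at most $Cr^\alpha$ when $r\le\Delta$. When $\Delta\le r\le1$, this set lies within $Cr$ of $[0,\Delta^\alpha/2]$, so its length is again at most $Cr^\alpha$.

Along the orbit from $p\in\mathcal G$, the quantity $\xi=\sigma_p(x_1-p_1)$ is increasing, and $\dot\xi\ge L_0\xi+ah$ as long as $\xi\le\Delta$. By the choice of $h$, it follows that $\xi(\tau)\ge4\delta$.

*Part i): the specifications.* Let $\pi(x)=x_1+\iota(x_2+\dots+x_n)$, with $\iota>0$ small. Move each $p\in\mathcal G$ along the first axis to the point $p'$ with $\pi(p')=p_1$. By continuity, we can choose $\iota$ so that, for all $p$ and $\sigma$,

$$\sigma_p\big(\varphi_\tau(p')-p'\big)_1>3\delta.\tag{14}$$

The specification has the states $y_p=p'+\nu\mathbf 1$, together with all *free* points, meaning the points of $\mathbb R^n$ at distance more than $\nu$ from every $p'$. A free state has transitions to all states. The state $y_p$ has transitions to the states within $\delta+\nu$ of $\varphi_\tau(p')$.

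For $x\in X$, let $s_i$ be nearest to $\pi(x)$. Put $y(x)=x+\nu\mathbf 1$ if $\pi(x)\ge s_i$, and $y(x)=x-\nu\mathbf 1$ otherwise. The coefficients of $\pi$ are positive and the $s_j$ are $4\Delta\ge20\delta$ apart. Hence the cube $\overline B(y(x);\nu)$ meets the hyperplanes $\{\pi=s_j\}$ at most in its corner $x$. So $y(x)$ is free unless $x$ is some $p'$, in which case $y(x)=y_p$. The graph of $y(\cdot)$ therefore witnesses $S_\tau(\Sigma_\Psi)\preceq^\nu_\delta S_{\rm spec}$. Moreover, $y_p$ is the only state within $\nu$ of $p'$.

If $\mathcal N$ meets this specification, by any relation, then $\zeta_{p'\mathcal N}(\tau)$ must be within $\delta+2\nu\le3\delta$ of $\varphi_\tau(p')$. By (14), its first coordinate has moved in the direction $\sigma_p$. That coordinate solves a scalar autonomous Lipschitz equation, so its initial velocity $K_xb(p'_1)+K_u\mathcal N(p')$ has sign $\sigma_p$. As $\sigma$ is arbitrary, the pseudodimension is at least $|\mathcal G|\ge cqh^{-(n-1)}$. Fact 2 now gives *i)*.

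*Part ii).* In this part, constants may depend on $\tau$. Let $k=K_x/2$ and $a=\min\{K_u,k/K\}$, and define

$$\chi(v)=\int_0^{|v|}\min\{1,s\}^\beta\,ds,\qquad\Omega=[-3,-3e^{-k\tau}]\times[-1,1]^{n-1}.$$

For small $h$, choose a $2h$-separated set $\mathcal G$ of $Q\ge ch^{-n}$ points whose $h$-balls lie in $\Omega$. Take

$$\dot x_1=-kx_1+a\chi\big(u-K\psi_\sigma(x)\big),\qquad\Psi=K\psi_\sigma.$$

The function $\chi$ is 1-Lipschitz, its derivative is $\beta$-Hölder if $\beta>0$, and $F_1=-kx_1$. So these pairs conform to the data. The specification has state set $X$, with $y\to y'$ exactly when $\|y'-\varphi_\tau(y)\|\le\delta$. The identity relation witnesses the hypothesis on $\Psi$. Any realization $\mathcal N_\sigma$ that meets the specification satisfies

$$\|\zeta_{x\mathcal N_\sigma}(\tau)-\varphi_\tau(x)\|\le(2+e^{L\tau})\delta\qquad(x\in X).$$

Write $\chi_\sigma=\chi(\mathcal N_\sigma-K\psi_\sigma)\ge0$, and start a trajectory on the face $x_1=-3$ of $\Omega$. Variation of constants gives $\int_0^\tau\chi_\sigma\,dt\le C\delta$ along it. The trajectory crosses $\Omega$ by time $\tau$, parallel to the first axis, with speed in $(0,3k+a\chi_\sigma]$. Changing variables from $t$ to $x_1$ and integrating over the face, we obtain

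$$\int_\Omega\min\{1,\chi_\sigma\}\,dx\le C\delta.$$

For $\|z\|\le h/2$, call $p$ a *mistake* if $\sigma_p\mathcal N_\sigma(p+z)\le0$. A mistake makes the last integrand at least $ch^{1+\beta}$ at $p+z$. Thus the fraction of mistakes, averaged over $z$, is at most $C\delta/h^{1+\beta}$. We choose $h=(8C\delta)^{1/(1+\beta)}$, so that this fraction is at most $1/8$.

Averaging over $\sigma$ and using Markov's inequality, we find one $z$ for which at least half of the sign vectors have at most $Q/4$ mistakes. A Hamming ball of radius $Q/4$ has at most $2^Qe^{-Q/8}$ points. Hence the architecture produces at least $e^{Q/8}/2$ sign patterns on $\mathcal G+z$. By the Sauer–Shelah lemma its VC dimension is at least $cQ$, and Fact 2 gives *ii)*. ∎

## VI. Extension: Identification of Autonomous Systems

The same construction gives an assured surrogate for an unknown autonomous system, such as a plant under a fixed controller.

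**Corollary 1.** Let $0<\delta\le1/2$, $R=e^{L\tau}/\delta$ and $\gamma=\max\{n-\alpha,n/2\}$. There is an architecture with $\tilde O(R^{\gamma/2})$ parameters with the following property. For every $L$-Lipschitz vector field $F$ that leaves $X$ positively invariant and satisfies (2), some realization $\mathcal N$ has a flow within $\delta$ of the flow of $F$ on $X\times[0,\tau]$.

*Proof.* Take $f(x,u)=u$, so that $K_x=0$, $K_u=1$ and $\beta=1$. Let $\Psi$ be $F$, clipped to a fixed box that contains $F(X^1)$. Now apply Theorem 1 *i)*, whose proof used neither the specification nor any invariance beyond that of $X$. ∎

## VII. Conclusion

We determined, up to logarithmic factors, how the size of an assured ReLU controller architecture depends on the robustness margin. The governing exponent is $\gamma=\max\{n-\alpha,n/(1+\beta)\}$. It is smaller than the state dimension exactly when slow states are rare and the input enters with some smoothness.

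Two questions remain. First, we have not optimized the logarithmic factors or the dependence of the constants on $n$, and both matter at moderate $\delta$. Second, like [1], our result assures only that suitable parameters exist. Given $f$ and $\Psi$, the multipliers are found by linear programming, but we do not know whether training on trajectory data can find a comparably sparse controller.

## Appendix: Proof of Lemma 4

Split the sum into $O(\Lambda)$ groups according to the level $w$, the output coordinate, the sign of the coefficient, and the residue of $p/w$ modulo $4$ in each coordinate.

Within one group, an affine change of variables $x\mapsto\xi$ with scale $1/(4w)$ sends the nodes to integer points $k$. It can be chosen to send $X^2$ into $[0,2^D-1]^n$, where $D=O(\Lambda)$. Round the absolute values of the coefficients to $\varepsilon^2v(k)$, with integers $0\le v(k)<2^D$, and put $v(k)=0$ at unused nodes. Up to sign and an error of $\varepsilon^2$, the group equals

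$$\varepsilon^2v(k)\prod_{i=1}^n\omega(\xi_i),\qquad\omega(t)=\big(1-4\,\mathrm{dist}(t,\mathbb Z)\big)_+,\tag{15}$$

where $k$ is an integer point nearest to $\xi$. We compute (15) in four stages.

*1) Periodic factors.* The successive maps $t\mapsto|t-2^j|$, for $j=D-1,\dots,0$, send $[0,2^D]$ to $[0,1]$ and preserve the distance to $\mathbb Z$. Hence $O(D)$ layers of bounded width compute every $\omega(\xi_i)$ exactly.

*2) Digits.* Suppose that $t$ is within $1/4$ of an integer in $[0,2^{j+1})$. The $2^j$-digit of that integer is

$$\min\{1,(2(t-2^j)+3/2)_+\}.$$

Subtracting $2^j$ times this digit and repeating extracts all digits, at a cost of $O(1)$ layers each. Thus, if all $\omega(\xi_i)$ are nonzero, we obtain $k$ exactly. We encode it as an integer key $\mathsf k$ with $nD$ digits.

*3) Table lookup.* Sort the at most $M$ stored key–value pairs by key. Divide them into at most $P$ consecutive blocks of $\lceil M/P\rceil$ pairs, padding with pairs of value zero. Encode each block as one integer by concatenating digits. There is a CPWA function with at most $2P$ breakpoints that maps every integer to the code of some block, and every stored key to the code of its own block. By Fact 1, two layers of width $O(\sqrt P)$ compute this function on the range of keys.

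Using stage 2, read the pairs $(\mathsf k',v')$ of the selected block one at a time, and accumulate

$$\big(v'-2^D|\mathsf k-\mathsf k'|\big)_+.$$

The total is $v(k)$, whether or not $\mathsf k$ is stored. This takes $O(DM/P)$ layers of bounded width.

*4) Product.* Multiply the total by $\varepsilon^2$ and clip it to $[0,C]$. If some $\omega(\xi_i)$ vanishes, stages 2 and 3 may return a wrong value, but the product (15) is then zero regardless. To form the product, use polarization and Yarotsky's identity [3]

$$t^2=t-\sum_{j\ge1}4^{-j}\mathsf h^{\circ j}(t)\qquad(0\le t\le1),$$

where $\mathsf h(t)=1-|2t-1|$. Truncating the series multiplies the $n+1$ bounded factors to accuracy $\varepsilon^2$, using $O(\Lambda)$ layers of bounded width.

Finally, process the groups in sequence, carrying $x$ and the partial sums forward by means of $t=t_+-(-t)_+$. The total error is $O(\Lambda\varepsilon^2)\le\varepsilon$. Each of the $O(\Lambda)$ groups uses two layers of width $O(\sqrt P)$ and $O(\Lambda M/P)$ layers of bounded width, none of whose dimensions depend on the coefficients. This gives the stated bounds on $V$ and $W$. ∎
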